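\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Stable Graphical Models without Spectral Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\alpha$-stable graphical ($\alpha$-SG) model is a linear Bayesian network
driven by independent stable noise. Its likelihood rarely has a closed form,
which makes the {\it Bayesian information criterion} (BIC) expensive to
evaluate. Misra and Kuruoglu showed that, for symmetric noise, BIC is
asymptotically equivalent to the {\it minimum dispersion criterion} (MDC).
Their proof constructs the spectral measure of the joint distribution. In this
paper, we give a short, self-contained proof for every $\alpha\in(0,2]$ that
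uses no multivariate stable theory. It needs one product of univariate
characteristic functions and the law of large numbers, whose integrability
hypothesis we verify directly. A separate appendix shows that the equivalence
is also uniform over the search space.
\end{abstract}

\section{Introduction}

Stable distributions are a standard model for heavy-tailed noise
\citep{ST94,Nolan20}. Since their variance is infinite outside the Gaussian
case, errors are often measured by dispersion instead, for example in linear
filtering \citep{Stuck78} and source separation \citep{Sahmoudi05}.
\citet{Bickson10} studied inference in linear models with stable variables.
\citet{MK14} introduced $\alpha$-stable graphical ($\alpha$-SG) models and
proposed learning them with a penalized dispersion score, the {\it minimum
dispersion criterion} (MDC), which was later applied to Cauchy networks by
\citet{Muvunza24}. The main theoretical result of Misra and Kuruoglu, their
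Lemma~7, is that for symmetric models MDC is asymptotically equivalent to the
{\it Bayesian information criterion} (BIC) of \citet{Schwarz78}.

In this paper, we give a simpler proof of that result. The original proof, the
only one for general $\alpha$ that we know of, spends most of its effort
showing that regression residuals are symmetric stable. It computes the joint
characteristic function by induction over the network (their Lemma~4),
constructs and verifies a spectral measure, with a separate case for
$\alpha=1$ (their Lemma~3 and Appendix~A), and then evaluates a cited formula
for the skew of a projection as an integral over the sphere (their Lemma~6).
All three steps can be dropped. The score of a candidate network is a sum over
nodes, so only the marginal law of each residual matters. Written in terms of
the true noise variables, a residual is a sum of independent terms, and its law
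can be read off in one line.

The ingredients are classical. The rule for weighted sums of independent stable
variables is in \citet[Section~1.2]{ST94}. Our last step, which standardizes
the residuals and averages, is the one used by Misra and Kuruoglu. It requires
the standard stable law to have finite entropy, which they take for granted. We
check this with the Cauchy comparison used by \citet[Proposition~1]{Rioul11}.

Section~\ref{background} fixes notation and checks that the entropy is finite.
Section~\ref{models} defines the models and finds the law of the residuals.
Section~\ref{learning} proves the equivalence. Appendix~A contains a
strengthening on which the proof does not depend.

\section{Methods}

Throughout, the exponent $\alpha\in(0,2]$ is fixed and shared by all models, as
in \citet{MK14}.

\subsection{Background}\label{background}

\begin{definition}
For $\gamma>0$ and $\mu\in\mathbb{R}$, a random variable $Y$ is {\it symmetric
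stable} with dispersion $\gamma$ and location $\mu$, written
$Y\sim S_\alpha(0,\gamma,\mu)$, if
\[
\E[e^{\imath qY}]=\exp(\imath\mu q-\gamma|q|^\alpha),\qquad q\in\mathbb{R}.
\]
\end{definition}

Let $U\sim S_\alpha(0,1,0)$. Since $e^{-|q|^\alpha}$ is integrable, Fourier
inversion gives $U$ a bounded density $f$. If $Y\sim S_\alpha(0,\gamma,\mu)$,
then $(Y-\mu)/\gamma^{1/\alpha}$ has the same characteristic function as $U$,
and so has density $f$.

\begin{lem}\label{entropy}
The variable $\log f(U)$ is integrable. In particular, the entropy
$H=-\E[\log f(U)]$ is finite.
\end{lem}

\begin{proof}
As $f$ is bounded, it is enough to bound $-\log f(U)$ from above by an
integrable variable. Wherever $f(x)>0$, the inequality $\log t\le t$ gives
\[
-\log f(x)\le\frac{1}{(1+x^2)f(x)}+\log(1+x^2).
\]
At $x=U$, the first term has mean at most $\int(1+x^2)^{-1}dx=\pi$. For the
second, note that $\log(1+x^2)=2\int_0^\infty(1-\cos qx)e^{-q}\,dq/q$, because
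both sides vanish at $0$ and have derivative $2x/(1+x^2)$. By Tonelli's
theorem,
\[
\E[\log(1+U^2)]=2\int_0^\infty(1-e^{-q^\alpha})e^{-q}\,\frac{dq}{q}
\le2\int_0^\infty q^{\alpha-1}e^{-q}\,dq<\infty.\qedhere
\]
\end{proof}

\subsection{$\alpha$-Stable Graphical Models}\label{models}

Let $G$ be a directed acyclic graph on the coordinates of
$X=(X_1,\ldots,X_d)^T$, with $|G|$ edges. A {\it coefficient matrix} for $G$ is
a real matrix $W=(w_{jk})$ such that $w_{jk}=0$ unless $X_k$ is a parent of
$X_j$. Its {\it residuals} are the coordinates of $Z=(I-W)X$.

\begin{definition}
The {\it symmetric $\alpha$-SG model} $B=(G,W,\gamma,\mu)$ is the distribution
of $X$ under which the residuals are mutually independent and
$Z_j\sim S_\alpha(0,\gamma_j,\mu_j)$ for each $j$.
\end{definition}

When parents are listed before children, $I-W$ is triangular with unit
diagonal. Hence $\det(I-W)=1$, and the density of the model is
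\begin{equation}\label{density}
P_B(X)=\prod_{j=1}^d\gamma_j^{-1/\alpha}
f\Big(\frac{Z_j-\mu_j}{\gamma_j^{1/\alpha}}\Big).
\end{equation}
During learning, residuals are formed with coefficients that may be wrong. They
can then be dependent, but each of them is still symmetric stable.

\begin{lem}\label{residual}
Let $X$ follow the symmetric $\alpha$-SG model $B^*=(G^*,W^*,\gamma^*,\mu^*)$.
Let $W$ be any coefficient matrix for any directed acyclic graph, and put
$M=(I-W)(I-W^*)^{-1}$. Then the residuals of $W$ satisfy
$Z_j\sim S_\alpha(0,\gamma_j,\mu_j)$, where
\begin{equation}\label{params}
\gamma_j=\sum_k|M_{jk}|^\alpha\gamma_k^*>0,\qquad
\mu_j=\sum_kM_{jk}\mu_k^*.
\end{equation}
\end{lem}

\begin{proof}
We have $Z=MZ^*$, where $Z^*=(I-W^*)X$ has independent coordinates. Thus
\[
\E[e^{\imath qZ_j}]
=\prod_k\exp\big(\imath\mu_k^*M_{jk}q-\gamma_k^*|M_{jk}q|^\alpha\big)
=\exp(\imath\mu_jq-\gamma_j|q|^\alpha).
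\]
The invertible matrix $M$ has no zero row, so $\gamma_j>0$.
\end{proof}

\subsection{Learning $\alpha$-SG Models}\label{learning}

Let $D_1,D_2,\ldots$ be independent samples from $B^*$, and let
$D=\{D_1,\ldots,D_N\}$. A {\it candidate network} $B=(G,W,\gamma,\mu)$ consists
of an arbitrary directed acyclic graph, an arbitrary coefficient matrix for it,
and the dispersions and locations~\eqref{params} of the resulting residuals.
This is also the meaning of $\gamma_j$ and $\mu_j$ in the original proof. (If
$\gamma_j$ were not tied to the residual, the second score below would be
unbounded.) We write $Z_{j,\lambda}$ for the value of $Z_j$ in sample
$D_\lambda$.

\begin{definition}
BIC and MDC select networks by maximizing, respectively,
\begin{align*}
S_{BIC}(B|D)&=\sum_{\lambda=1}^N\log P_B(D_\lambda)-\frac{|G|}{2}\log N,\\
S_{MDC}(B|D)&=-\frac{N}{\alpha}\sum_{j=1}^d\log\gamma_j-\frac{|G|}{2}\log N.
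\end{align*}
\end{definition}

\begin{theorem}[Misra and Kuruoglu]\label{main}
For data generated by any symmetric $\alpha$-SG model, MDC and BIC are
asymptotically equivalent. That is, for all candidate networks $B$ and $B'$,
almost surely
\begin{equation}\label{single}
\lim_{N\to\infty}\frac{S_{BIC}(B|D)}{N}
=\lim_{N\to\infty}\frac{S_{MDC}(B|D)}{N}-dH
\end{equation}
and
\begin{equation}\label{pair}
\lim_{N\to\infty}\frac{S_{BIC}(B|D)-S_{BIC}(B'|D)}{N}
=\lim_{N\to\infty}\frac{S_{MDC}(B|D)-S_{MDC}(B'|D)}{N},
\end{equation}
and all these limits are finite.
\end{theorem}

\begin{proof}
By Equation~\eqref{density},
\[
\frac{S_{BIC}(B|D)-S_{MDC}(B|D)}{N}
=\sum_{j=1}^d\frac1N\sum_{\lambda=1}^N
\log f\Big(\frac{Z_{j,\lambda}-\mu_j}{\gamma_j^{1/\alpha}}\Big).
\]
For fixed $j$, the arguments of $f$ come from independent samples and have the
law of $U$ by Lemma~\ref{residual}. By Lemma~\ref{entropy} and the strong law
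of large numbers, each of the $d$ averages tends to $-H$ almost surely. Since
$S_{MDC}(B|D)/N\to-\alpha^{-1}\sum_j\log\gamma_j$, this proves~\eqref{single}.
Subtracting the same equation for $B'$ proves~\eqref{pair}.
\end{proof}

The proof of the original result is now complete. Skewed models reduce to it by
differencing pairs of samples \citep{Kuruoglu01,MK14}. Indeed, whatever its
skew, stable noise of dispersion $\gamma$ has a characteristic function $\phi$
with $|\phi(q)|=e^{-\gamma|q|^\alpha}$. The difference of two independent
copies has characteristic function $|\phi(q)|^2=e^{-2\gamma|q|^\alpha}$. So the
differences $D_{2\lambda}-D_{2\lambda-1}$ are independent samples from the
symmetric model $(G^*,W^*,2\gamma^*,0)$.

Theorem~\ref{main} compares candidates that are fixed in advance. The following
supplement goes beyond the original result by allowing them to be fitted to the
data. Its proof is in Appendix~A.

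\begin{lem}\label{uniform}
Almost surely, with the supremum taken over all candidate networks,
\[
\sup_B\big|S_{BIC}(B|D)-S_{MDC}(B|D)+NdH\big|=o(N).
\]
This remains true if $S_{BIC}(B|D)$ is replaced by its supremum over all
dispersions and locations, with $G$ and $W$ held fixed.
\end{lem}

\section{Discussion}

The equivalence of MDC and BIC rests on one fact: every residual that the
search can produce is a shifted and rescaled copy of the same variable $U$.
Lemma~\ref{residual} obtains this fact directly from the independence of the
true noise. The spectral measure describes the joint law of an $\alpha$-SG
model, but it is not needed to compare the two scores, and neither the Cauchy
case nor the Gaussian case needs separate treatment in Theorem~\ref{main}.

As in \citet{MK14}, the equivalence concerns scores per sample. By
Lemma~\ref{uniform}, a network that maximizes either score comes within $o(N)$
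of the supremum of the other. Since an error of this size can exceed the
penalty for an edge, neither their result nor ours asserts that the two
criteria return identical graphs.

\begin{thebibliography}{99}

\bibitem[Bickson and Guestrin(2010)]{Bickson10}
D.~Bickson and C.~Guestrin.
Inference with multivariate heavy-tails in linear models.
In \emph{Advances in Neural Information Processing Systems 23}, 2010.
arXiv:1008.5325.

\bibitem[Jennrich(1969)]{Jennrich69}
R.~I. Jennrich.
Asymptotic properties of non-linear least squares estimators.
\emph{Annals of Mathematical Statistics}, 40:633--643, 1969.

\bibitem[Kuruoglu(2001)]{Kuruoglu01}
E.~E. Kuruoglu.
Density parameter estimation of skewed $\alpha$-stable distributions.
\emph{IEEE Transactions on Signal Processing}, 49:2192--2201, 2001.

\bibitem[Misra and Kuruoglu(2014)]{MK14}
N.~Misra and E.~E. Kuruoglu.
Stable graphical models. arXiv:1404.4351, 2014.
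Journal version in \emph{Journal of Machine Learning Research},
17(168):1--36, 2016. Lemma numbers refer to the arXiv version.

\bibitem[Muvunza et~al.(2024)]{Muvunza24}
T.~Muvunza, Y.~Li, and E.~E. Kuruoglu.
Cauchy graphical models.
In \emph{Proceedings of the 12th International Conference on Probabilistic
Graphical Models}, PMLR 246:528--542, 2024.

\bibitem[Nolan(2020)]{Nolan20}
J.~P. Nolan.
\emph{Univariate Stable Distributions: Models for Heavy Tailed Data}.
Springer, 2020.

\bibitem[Rioul(2011)]{Rioul11}
O.~Rioul.
Information theoretic proofs of entropy power inequalities.
\emph{IEEE Transactions on Information Theory}, 57:33--55, 2011.
arXiv:0704.1751.

\bibitem[Sahmoudi et~al.(2005)]{Sahmoudi05}
M.~Sahmoudi, K.~Abed-Meraim, and M.~Benidir.
Blind separation of impulsive alpha-stable sources using minimum dispersion
criterion.
\emph{IEEE Signal Processing Letters}, 12:281--284, 2005.

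\bibitem[Samorodnitsky and Taqqu(1994)]{ST94}
G.~Samorodnitsky and M.~S. Taqqu.
\emph{Stable Non-Gaussian Random Processes}.
Chapman and Hall, 1994.

\bibitem[Schwarz(1978)]{Schwarz78}
G.~Schwarz.
Estimating the dimension of a model.
\emph{Annals of Statistics}, 6:461--464, 1978.

\bibitem[Stuck(1978)]{Stuck78}
B.~W. Stuck.
Minimum error dispersion linear filtering of scalar symmetric stable processes.
\emph{IEEE Transactions on Automatic Control}, 23:507--509, 1978.

\bibitem[Vapnik and Chervonenkis(1971)]{VC71}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their
probabilities.
\emph{Theory of Probability and Its Applications}, 16:264--280, 1971.

\bibitem[Wald(1949)]{Wald49}
A.~Wald.
Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics}, 20:595--601, 1949.

\end{thebibliography}

\appendix
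\section*{Appendix A}

Here we prove Lemma~\ref{uniform}, which is not used in Theorem~\ref{main}. We
follow the compactness method of \citet{Wald49} and use three published facts.

\begin{enumerate}
\item[(a)] The density $f$ is continuous and positive. It is Gaussian for
$\alpha=2$, and for $\alpha<2$ the product $|x|^{1+\alpha}f(x)$ has a finite
positive limit as $|x|\to\infty$ \citep[Chapters~1 and~3]{Nolan20}.

\item[(b)] Let $\xi_1,\xi_2,\ldots$ be independent copies of a random vector
$\xi$. Let $g(x,t)$ be measurable in $x$ and continuous in $t$, where $t$
ranges over a compact subset of a Euclidean space. If
$\E[\sup_t|g(\xi,t)|]<\infty$, then almost surely
$N^{-1}\sum_{\lambda\le N}g(\xi_\lambda,t)\to\E[g(\xi,t)]$ uniformly in $t$
\citep[Theorem~2]{Jennrich69}.

\item[(c)] For independent samples from a distribution on $\mathbb{R}^d$,
almost surely the empirical frequencies of half-spaces converge uniformly to
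their probabilities \citep{VC71}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{uniform}]
Let $\xi$ be the vector with coordinates
$(Z_k^*-\mu_k^*)/(\gamma_k^*)^{1/\alpha}$, and let $\xi_\lambda$ be its value
in sample $D_\lambda$. The set $K=\{a\in\mathbb{R}^d:\sum_k|a_k|^\alpha=1\}$ is
compact. By the computation in Lemma~\ref{residual}, $a^T\xi$ has density $f$
for every $a\in K$. Moreover, any standardized residual
$(Z_j-\mu_j)/\gamma_j^{1/\alpha}$ equals $a^T\xi$ for the point $a\in K$ with
$a_k=M_{jk}(\gamma_k^*/\gamma_j)^{1/\alpha}$.

At a trial dispersion $\gamma_j/s^\alpha$ and location
$\mu_j+b\gamma_j^{1/\alpha}$, where $s>0$ and $b\in\mathbb{R}$, node $j$
contributes $-(N/\alpha)\log\gamma_j+NL_N(a,s,b)$ to the log-likelihood, where
\[
L_N(a,s,b)=\frac1N\sum_{\lambda=1}^N
\log\big[s f\big(s(a^T\xi_\lambda-b)\big)\big].
\]
It therefore suffices to show that, almost surely, both $L_N(a,1,0)$ and
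$\sup_{s,b}L_N(a,s,b)$ tend to $-H$ uniformly in $a\in K$.

First restrict $(s,b)$ to a compact set $T\subset(0,\infty)\times\mathbb{R}$
containing $(1,0)$. Take $r=\alpha/2$ if $\alpha<2$, and $r=2$ if $\alpha=2$.
By~(a), $|\log f(x)|=O(1+|x|^r)$ and $\E[|U|^r]<\infty$. On $K\times T$, the
summands are thus bounded in absolute value by a constant times the integrable
variable $1+\|\xi_\lambda\|^r$. By~(b), almost surely and uniformly on
$K\times T$,
\[
L_N(a,s,b)\longrightarrow-H+\E\Big[\log\frac{sf(s(U-b))}{f(U)}\Big].
\]
The expectation is at most $0$ by Jensen's inequality, and equals $0$ at
$(s,b)=(1,0)$.

It remains to choose $T$ so that points outside it do not affect the supremum.
By~(a), $f(x)\le C(1+|x|)^{-1-\alpha}$ for some constant $C$. Fix
$\delta\in(0,1/2]$ so small that $\kappa=(1+\alpha)(1-5C\delta)>1$. On the
interval $|x-b|\le\delta(1+|b|)$ we have $1+|x|\ge(1+|b|)/2$, and hence
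$f(x)\le2C/(1+|b|)$. So $a^T\xi$ falls in this interval with probability at
most $4C\delta$. The complementary event is a disjoint union of two half-spaces
in $\xi$. By~(c), almost surely for all large $N$, and simultaneously for all
$a\in K$ and $b\in\mathbb{R}$, a fraction at least $1-5C\delta$ of the samples
satisfy $|a^T\xi_\lambda-b|>\delta(1+|b|)$. The bound on $f$ then gives, for
all $a$, $s$ and $b$,
\[
L_N(a,s,b)\le\log(Cs)-\kappa\log\big(1+\delta s(1+|b|)\big).
\]
Since $\kappa>1$, the right side tends to $-\infty$, uniformly in $b$, as
$s\to0$ or $s\to\infty$. It also tends to $-\infty$ as $|b|\to\infty$,
uniformly for $s$ in any compact subset of $(0,\infty)$. It is therefore below
$-H-1$ outside some fixed compact set $T$ containing $(1,0)$, as required.
\end{proof}

\end{document}
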